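\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Universality of the Conductivity Forward Map in Dimension Three and Higher, and Optimal Background-Independent Surrogate Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A physics-based surrogate predicts the solution of a parametric partial differential equation from a few stored solutions, using the structure of the equation. We determine how much this structure can say in electrical impedance tomography when the parameters multiply the conductivity on $p$ fixed regions and the background conductivity is arbitrary, with no bound on its contrast. In dimension $d\ge3$, for any finite family of independent boundary currents, the forward map is universal: every coercive problem built from $p$ nonnegative symmetric forms is a limit of such conductivity problems. The same holds for the resistance between two ideal electrodes, which gives an approximate multivariable network synthesis without transformers. It follows that the snapshot coefficients with the smallest worst-case energy error over all backgrounds are given by a semidefinite program, and that their worst-case error equals that of the Galerkin method on the same snapshots. A second program gives the best possible bounds from stored observations, for almost every admissible data set. Universality fails in the plane for two currents, and it fails under a bound on the contrast.
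\end{abstract}

\section{Introduction}

Sampling the posterior distribution of an inverse problem governed by a partial differential equation (PDE) can take a very large number of forward solves \cite{Stuart}. The forward map is therefore often replaced by a surrogate built from solutions, called snapshots, that are computed in advance on a finite design. Galaviz, Christen and Capella \cite{GCC} proposed a surrogate for elliptic problems that needs neither training nor further access to the solver. It is a convex combination of snapshots, and its coefficients are derived from a continuity estimate for the weak form. Their work raises a basic question. \emph{What does the physics imply about the forward map away from the design, and what is the best surrogate that can be derived from it?} An answer requires a description of the forward maps that actually occur. Three lines of earlier work bear on this.

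Reduced basis methods \cite{RHP,MPT,CD} solve a Galerkin problem in the span of the snapshots. For coefficients that depend linearly on the parameters, their general convergence theory uses only a Hilbert space and a family of coercive forms. The conductivity equation has much more structure: it is local, scalar and of second order, and it obeys a maximum principle. The theory does not say whether these properties permit better surrogates.

The theory of composites studies the response of a medium as a function of the conductivities of its phases. For two phases, the bounds of Bergman and Milton \cite{Bergman,Milton81} use known values of this function and are attained by explicit geometries. Several-variable bounds go back to Golden and Papanicolaou \cite{GP}; see \cite{MiltonBook}. The underlying functions are Schur complements of positive semidefinite linear pencils. They were studied by Bessmertny\u{\i} \cite{Bess,KV}, and their interpolation theory is that of Agler \cite{AM}. Finding a medium with a prescribed response is the difficult direction \cite{MiltonOpen,Bogdan}. With two phases the pencil can be diagonalized. With three or more, in general it cannot.

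Network synthesis meets the same difficulty. The theorems of Foster \cite{Foster} and of Bott and Duffin \cite{BD} realize impedances of one variable without transformers, while the multivariable realizations of \cite{Koga,Bess} use ideal transformers, which a conductor does not contain. At a single value of the parameters much is known. Milton and Seppecher \cite{MS} characterized network responses at one frequency. Camar-Eddine and Seppecher \cite{CS} identified the limits of three-dimensional diffusion energies as Dirichlet forms, so that the maximum principle survives in the limit. These results do not determine the dependence on the parameters.

We answer the question for conductivities $w\sum_i\theta_i1_{D_i}$ in dimension $d\ge3$. The domain, the regions $D_i$ and finitely many currents are prescribed, and the background $w$ ranges over all uniformly positive bounded functions. Theorem~\ref{thm:main} shows that every abstract symmetric coercive problem with the same numbers of parameters and loads is a limit of these problems. Thus the three-dimensional conductivity equation can imitate an elastic body, a plate or a nonlocal medium, uniformly on any compact set of parameters. Locality and the maximum principle impose no further closed condition on its forward map. Theorem~\ref{thm:two} proves the analogue for two ideal electrodes and for two-terminal resistor networks. We are not aware of an earlier result of either kind for three or more phases.

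Universality turns two optimization problems over all backgrounds into finite convex programs. Theorem~\ref{thm:coeff} gives the optimal snapshot coefficients. They depend only on the parameter values, and yet in the worst case they are as accurate as the intrusive reduced basis method. Theorem~\ref{thm:data} gives the sharp bounds that follow from stored observations. The error bounds hold in every dimension and for every background. Their optimality is asserted only for $d\ge3$ and in the worst case over backgrounds of unrestricted contrast.

Section~\ref{sec:general} fixes the notation. Section~\ref{sec:main} contains the theorems, their proofs and their consequences for the posterior. Section~\ref{sec:examples} works out two models from \cite{GCC} and gives counterexamples to stronger statements. Section~\ref{sec:discussion} lists open cases.

\section{General setting and notations}\label{sec:general}

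Let $\Omega\subset\R^d$ be a bounded connected open set with smooth boundary. Let $D_1,\dots,D_p$ be a measurable partition of $\Omega$ in which each set contains a ball. Let $f_1,\dots,f_m\in L^2(\partial\Omega)$ be linearly independent and of mean zero. These data are fixed. A \emph{background} is a positive function $w$ with $w,1/w\in L^\infty(\Omega)$. For $\theta\in\R^p_+=(0,\infty)^p$ we consider the problem of electrical impedance tomography (EIT),
\begin{equation}\label{eq:eit}
\operatorname{div}(\lambda_\theta\nabla u^k_\theta)=0\ \text{ in }\Omega,\qquad
\lambda_\theta\,\partial_n u^k_\theta=f_k\ \text{ on }\partial\Omega,\qquad
\lambda_\theta=w\sum_{i=1}^p\theta_i1_{D_i}.
\end{equation}
The observations are the numbers $\int_{\partial\Omega}f_ku^l_\theta$. A voltage measured with any other mean-zero $L^2$ weight is included by adding that weight to the list of currents.

\begin{definition}\label{def:model}
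A \textbf{model} $\M$ consists of a real Hilbert space $V$, bounded nonnegative symmetric forms $\B_1,\dots,\B_p$ on $V$ whose sum is coercive, and a bounded linear map $\Ll=(\Ll_1,\dots,\Ll_m):V\to\R^m$. Put $\A_\theta=\sum_i\theta_i\B_i$ and define $u^k_\theta$ by $\A_\theta(u^k_\theta,\cdot)=\Ll_k$. The \textbf{forward map} and the \textbf{Gram kernels} of $\M$ are the $m\times m$ matrices
\[
R(\theta)_{kl}=\Ll_k(u^l_\theta),\qquad K_i(\theta,\theta')_{kl}=\B_i(u^k_\theta,u^l_{\theta'}).
\]
A sequence of models \textbf{converges} to $\M$ if its Gram kernels converge to those of $\M$, uniformly on compact subsets of $\R^p_+\times\R^p_+$.
\end{definition}

This convergence comes from a pseudometric, so a limit of limits is a limit. It implies locally uniform convergence of the forward maps, because $R(\theta)=\sum_i\theta_iK_i(\theta,\theta)$. We write $\B_i(v)=\B_i(v,v)$, $\|v\|_\theta^2=\A_\theta(v,v)$ and $\one=(1,\dots,1)$.

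Two kinds of models are used. The \emph{conductor} $\M_w$ is the weak form of \eqref{eq:eit}:
\[
V=H^1(\Omega)/\R,\qquad \B_i(v)=\int_{D_i}w|\nabla v|^2,\qquad \Ll(v)=\int_{\partial\Omega}fv,\qquad f=(f_1,\dots,f_m).
\]
Its forward map is denoted by $R_w$. A \emph{network} is a finite connected multigraph in which each edge $e=ab$ has a conductance $c_e>0$ and a label $i(e)\in\{1,\dots,p\}$, and each vertex has a current vector $\mu_a\in\R^m$, with $\sum_a\mu_a=0$. Here $V$ is the space of potentials $(\phi_a)$ modulo constants, and
\[
\B_i(\phi)=\sum_{e=ab,\ i(e)=i}c_e(\phi_a-\phi_b)^2,\qquad \Ll(\phi)=\sum_a\mu_a\phi_a .
\]

\section{Main results}\label{sec:main}

\subsection{Universality of the forward map}

\begin{theorem}\label{thm:main}
Let $d\ge3$, and fix $\Omega$, $D_1,\dots,D_p$ and $f_1,\dots,f_m$ as in Section~\ref{sec:general}. Then every model is a limit of conductors $\M_w$. In particular, the closure of the set of all maps $R_w$ under locally uniform convergence is the closure of the set of functions
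\[
\theta\longmapsto B^{T}(\theta_1A_1+\dots+\theta_pA_p)^{-1}B ,
\]
where the $A_i$ are real positive semidefinite matrices of any common size, their sum is invertible, and $B$ is a real matrix with $m$ columns.
\end{theorem}

We pass from a model to a network, match the currents of the network with the given $f$, and then place the network inside $\Omega$. The following criterion is used twice.

\begin{lemma}\label{lem:transfer}
Let $\M$ be a finite-dimensional model and let $\M^\delta$, $\delta>0$, be models. Suppose that there are linear maps $T_\delta:V\to V^\delta$ and $S_\delta:V^\delta\to V$ such that, as $\delta\to0$,
\begin{enumerate}
\item[(T)] $\B^\delta_i(T_\delta x)\to\B_i(x)$ and $\Ll^\delta(T_\delta x)\to\Ll(x)$ for every $x\in V$;
\item[(S)] $\B_i(S_\delta v)\le\B_i^\delta(v)+o(1)\|v\|_\one^2$ and $|\Ll^\delta(v)-\Ll(S_\delta v)|\le o(1)\|v\|_\one$, uniformly in $v\in V^\delta$.
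\end{enumerate}
Then $\M^\delta\to\M$.
\end{lemma}

\begin{proof}
By polarization, (T) holds for the bilinear forms too, uniformly on bounded sets. All errors below are uniform for $\theta$ in a compact set. Fix $k$, and let $x\in V$ and $v\in V^\delta$ be the solutions for the $k$th load. By (S),
\[
\|v\|_\theta^2=\Ll^\delta_k(v)\le\A_\theta(x,S_\delta v)+o(1)\|v\|_\theta\le(\|x\|_\theta+o(1))\|v\|_\theta .
\]
Hence $\|v\|_\theta\le\|x\|_\theta+o(1)$. Since $\Ll_k(x)=\|x\|_\theta^2$, condition (T) gives
\[
\|v-T_\delta x\|_\theta^2=\|v\|_\theta^2-2\Ll^\delta_k(T_\delta x)+\|T_\delta x\|_\theta^2\le o(1).
\]
We may therefore replace each solution $v$ by $T_\delta x$ in the Gram kernels, and (T) finishes the proof.
\end{proof}

The next lemma removes the transformers. Its idea is that a reflection acts on the points of a sphere as the edges of a graph do, while it acts on linear functions through an arbitrary rank-one matrix. The action of orthogonal maps on linear functions is familiar from second quantization \cite{Janson}.

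\begin{lemma}\label{lem:network}
Every finite-dimensional model is a limit of networks.
\end{lemma}

\begin{proof}
Let $V=\R^\nu$. We may assume $\nu\ge1$, by adding an unloaded coordinate. Diagonalize each form separately to write
\[
\B_i(x)=\sum_{e:\,i(e)=i}c_e\langle n_e,x\rangle^2,\qquad c_e>0,\quad |n_e|=1 .
\]
Let $\gamma$ be the uniform probability measure on the sphere $\mathbb S$ of radius $\sqrt\nu$, so that $\int s\,d\gamma=0$ and $\int ss^T d\gamma=I$. The reflection $Q_es=s-2\langle n_e,s\rangle n_e$ preserves $\gamma$. Partition $\mathbb S$ into finitely many sets $P_a$ of positive measure and diameter at most $\delta$. On functions $v$ that are equal to a constant $\phi_a$ on each $P_a$, define
\[
\B^\delta_i(v)=\sum_{e:\,i(e)=i}\frac{c_e}4\int(v-v\circ Q_e)^2d\gamma+\delta\operatorname{Var}_\gamma(v),\qquad
S_\delta v=\int v(s)\,s\,d\gamma,\qquad \Ll^\delta=\Ll\circ S_\delta .
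\]
We have
\[
\int(v-v\circ Q_e)^2d\gamma=\sum_{a,b}\gamma(P_a\cap Q_eP_b)(\phi_a-\phi_b)^2,\qquad
\operatorname{Var}_\gamma(v)=\frac12\sum_{a,b}\gamma(P_a)\gamma(P_b)(\phi_a-\phi_b)^2,
\]
and $\Ll^\delta$ vanishes on constants. So this model is a connected network.

The function $\langle n_e,s\rangle$ is odd under $Q_e$ and has norm one in $L^2(\gamma)$. Therefore
\[
\langle n_e,S_\delta v\rangle^2=\Big(\frac12\int\langle n_e,s\rangle\,(v-v\circ Q_e)\,d\gamma\Big)^2\le\frac14\int(v-v\circ Q_e)^2d\gamma ,
\]
which proves (S). For $\ell_x(s)=\langle x,s\rangle$ we have $\ell_x-\ell_x\circ Q_e=2\langle n_e,x\rangle\langle n_e,s\rangle$ and $\int\ell_x(s)\,s\,d\gamma=x$. Let $T_\delta x$ be the function obtained by averaging $\ell_x$ on each $P_a$. It differs from $\ell_x$ by at most $\delta|x|$, so (T) holds.
\end{proof}

\begin{lemma}\label{lem:currents}
Let $\mu_1,\dots,\mu_N\in\R^m$ have sum zero. There is $\tau>0$ with the following property. For every $\varepsilon>0$ there are finitely many disjoint small closed geodesic balls in $\partial\Omega$, whose boundaries have union $\Sigma$, and a grouping of the components of $\partial\Omega\setminus\Sigma$ into sets $\Gamma_1,\dots,\Gamma_N$, such that $|\int_{\Gamma_a}f-\tau\mu_a|<\varepsilon$ for all $a$.
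\end{lemma}

\begin{proof}
Since the $f_k$ are independent, there are continuous functions $g_1,\dots,g_m$ with $\int f_kg_l=\delta_{kl}$. For small $\tau$ the functions $\psi_a=1/N+\tau\langle\mu_a,g\rangle$ are nonnegative. They sum to one, and $\int f\psi_a=\tau\mu_a$ because $f$ has mean zero. The theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW} states that, given finitely many finite nonatomic measures and a finite measurable partition of unity, there is a partition into sets whose indicators have the same integrals. Apply it to the positive and negative parts of the $f_k$. We get a partition $(E_a)$ of $\partial\Omega$ with $\int_{E_a}f=\tau\mu_a$.

Approximate the $E_a$ in measure by compact subsets, and these by disjoint open neighborhoods. By Vitali's covering theorem, each neighborhood is filled, up to a set of small measure, by finitely many disjoint small closed balls. Assign the interiors of these balls to $\Gamma_a$. The complement of all the balls has small measure, and we assign it to $\Gamma_1$.
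\end{proof}

Simulating a network by highly conducting fibers is a known device \cite{CS}. The point that needs care here is that $f$ is prescribed on all of $\partial\Omega$, so we cannot leave insulating gaps between the sets $\Gamma_a$.

\begin{lemma}\label{lem:embed}
Let $d\ge3$, and let $\Sigma$ and $\Gamma_a$ be as in Lemma~\ref{lem:currents}. A network with current vectors $\mu_a=\int_{\Gamma_a}f$ is a limit of conductors.
\end{lemma}

\begin{proof}
\emph{Geometry.} Let $\mathbf n$ be the outer normal and let $t_0>0$ be small. Over each component $\Gamma$ of $\partial\Omega\setminus\Sigma$ put the tent
\[
\{y-t\,\mathbf n(y):\ y\in\Gamma,\ 0<t<\min(t_0,\dist_{\partial\Omega}(y,\Sigma))\}.
\]
The tents are Lipschitz domains. Their closures meet only along $\Sigma$, where two wedges are separated by a right angle. With $d_\Sigma=\dist(\cdot,\Sigma)$, it follows that
\begin{equation}\label{eq:sep}
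|x-x'|\ge c\,(d_\Sigma(x)+d_\Sigma(x'))\quad\text{for $x,x'$ in different tents.}
\end{equation}
The complement of the closed tents in $\Omega$ is connected and contains a ball in each $D_i$.

In this complement choose disjoint closed right circular cylinders $Z_e\subset D_{i(e)}$, one for each edge, with length $\ell_e$ and base area $\omega_e$. Assign the two bases of $Z_e$ to the two endpoints of $e$, and prolong $Z_e$ by a short cylinder at each base. For each vertex $a$, join its tents and its short cylinders by smooth arcs. Since $d\ge3$, all the arcs can be chosen disjoint from one another and from the other pieces. Thicken them to thin tubes. This gives connected open sets $U_a$, each a finite union of Lipschitz domains, with $\overline U_a\cap\overline U_b\subset\Sigma$ for $a\ne b$. The set $\overline U_a$ meets the cylinders $Z_e$ exactly in the bases assigned to $a$.

The geometry is now fixed, and constants may depend on it. Let $\eta=\exp(-\delta^{-1/2})$ and
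\[
w_\delta=\begin{cases}\delta^{-1}&\text{on }U_a\cap\{d_\Sigma>\eta\},\\ c_e\ell_e/\omega_e&\text{on }Z_e,\\ \delta&\text{elsewhere.}\end{cases}
\]

\emph{Condition (T).} Given a potential $\phi$, let $v_0$ be equal to $\phi_a$ on $U_a$, and interpolate it affinely along the axis of each $Z_e$. By \eqref{eq:sep}, the product $d_\Sigma v_0$ is Lipschitz on the union of these sets. Extend it to a Lipschitz function $G$ on $\overline\Omega$. Then $G=0$ on $\Sigma$. Put $T_\delta\phi=G/\max(d_\Sigma,\eta)$. We do this for a basis of the potentials modulo constants and extend linearly. The function $T_\delta\phi$ is bounded uniformly in $\delta$, agrees with $v_0$ where $d_\Sigma>\eta$, and satisfies $|\nabla T_\delta\phi|\le C/\max(d_\Sigma,\eta)$. Its energy is zero on $U_a\cap\{d_\Sigma>\eta\}$ and is $c_e(\phi_a-\phi_b)^2$ on $Z_e$. Since $\Sigma$ has codimension two, the remaining energy is at most
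\[
C\delta\int_\Omega\max(d_\Sigma,\eta)^{-2}\le C\delta\log(1/\eta)=C\delta^{1/2}.
\]
Dominated convergence gives $\int_{\partial\Omega}f\,T_\delta\phi\to\sum_a\mu_a\phi_a$. Thus (T) holds.

\emph{Condition (S).} Given $v\in H^1(\Omega)$, let $\phi_a=(S_\delta v)_a$ be its mean on $U_a$. Put $r=2d/(d+1)$. The set $\{d_\Sigma\le\eta\}$ has volume $O(\eta^2)$, so H\"older's inequality gives
\[
\|\nabla v\|_{L^r(U_a)}\le C\big(\delta^{1/2}+\eta^{1/d}\delta^{-1/2}\big)\|v\|_\one=o(1)\|v\|_\one .
\]
Poincar\'e's inequality holds on $U_a$, and on each of its Lipschitz pieces the trace maps $W^{1,r}$ boundedly into $L^2$. Hence the $L^2$ norm of $v-\phi_a$ is $o(1)\|v\|_\one$ on $\Gamma_a$ and on the bases assigned to $a$. This proves the estimate for the loads. If $v_e^\pm$ are the means of $v$ on the two bases of $Z_e$, the Cauchy--Schwarz inequality gives
\[
c_e(v_e^+-v_e^-)^2\le\int_{Z_e}w_\delta|\nabla v|^2 .
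\]
Replacing $v_e^\pm$ by the corresponding values of $\phi$ changes the left side by $o(1)\|v\|^2_\one$. Summing over the edges with label $i$ proves (S), and Lemma~\ref{lem:transfer} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The maps $\theta\mapsto u^k_\theta$ are continuous, so their ranges span a separable space. By C\'ea's lemma, the restrictions of the model to increasing finite-dimensional subspaces with dense union in that space converge to the model. By Lemma~\ref{lem:network}, it is then enough to treat a network. Multiplying its currents by $\tau$ and its conductances by $\tau^2$ does not change its Gram kernels, and the kernels depend continuously on the currents. Lemma~\ref{lem:currents} therefore reduces the problem to the networks of Lemma~\ref{lem:embed}. The last assertion follows because the displayed functions are the forward maps of the finite-dimensional models.
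\end{proof}

\subsection{Two ideal electrodes}

Lemma~\ref{lem:currents} divides the applied current among many vertices. This is impossible with ideal electrodes, each of which is an equipotential. A \emph{two-terminal network} is a network with $m=1$ and $\Ll(\phi)=\phi_+-\phi_-$ for two vertices $\pm$. A \emph{two-electrode conductor} is defined from two fixed disjoint small closed geodesic balls $\Gamma_\pm\subset\partial\Omega$. Its space consists of the functions in $H^1(\Omega)/\R$ that are constant on each of $\Gamma_\pm$, its forms are those of $\M_w$, and $\Ll(v)=v|_{\Gamma_+}-v|_{\Gamma_-}$. In both cases $R$ is the effective resistance, and every potential lies between those of the terminals.

\begin{theorem}\label{thm:two}
Let $R$ be the forward map of a model with $m=1$ and $\Ll\ne0$. Then $R$ is a locally uniform limit of effective resistances of two-terminal networks. If $d\ge3$, it is also a locally uniform limit of effective resistances of two-electrode conductors.
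\end{theorem}

\begin{proof}
As before, we may assume that $V=\R\times\R^\nu$, and we choose coordinates with $\Ll(x_0,x')=x_0$. Writing each $\B_i$ as a sum of squares, we obtain
\[
C(\theta):=\frac1{R(\theta)}=\min_{x'\in\R^\nu}\sum_ek_e\big(\tau_e+\langle n_e,x'\rangle\big)^2,\qquad k_e=c_e\theta_{i(e)} .
\]
A term with $n_e=0$ is realized by an edge between the terminals, so we assume $|n_e|=1$ for all $e$. Let $x'$ be the minimizer and put $g_e=\tau_e+\langle n_e,x'\rangle$. Then
\begin{equation}\label{eq:EL}
\sum_ek_eg_en_e=0,\qquad \sum_ek_eg_e\tau_e=\sum_ek_eg_e^2=C(\theta).
\end{equation}
On the cylinder $\R\times\mathbb S$ with measure $dt\,d\gamma$, the maps
\[
\iota_e(t,s)=\big(t-2\tau_e\langle n_e,s\rangle,\ Q_es\big)
\]
are measure-preserving involutions. Let $L$ be large. Call a bounded measurable function $v$ admissible if $v=0$ for $t\le0$ and $v=1$ for $t\ge L$, and define
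\[
W(v)=\sum_e\frac{k_e}4\int(v-v\circ\iota_e)^2,\qquad
J(v)=\sum_e\frac{k_eg_e}2\int\langle n_e,s\rangle\,(v-v\circ\iota_e).
\]
Restrict $\theta$ to a compact set, and let $b$ bound all the numbers $|2\tau_e\langle n_e,s\rangle|$ and $|\langle x',s\rangle|$. The integrands vanish unless $-b\le t\le L+b$.

If $z$ is bounded and has bounded support, the change of variables $\iota_e$ gives
\[
J(z)=\int\Big\langle\sum_ek_eg_en_e,\ s\Big\rangle z=0 .
\]
So $J$ takes the same value at all admissible functions. For $v=1_{t>0}$ we have $\int(v-v\circ\iota_e)\,dt=2\tau_e\langle n_e,s\rangle$, and by \eqref{eq:EL} the value is $C(\theta)$. The Cauchy--Schwarz inequality gives $J(v)^2\le(L+2b)\,C(\theta)W(v)$. Hence
\begin{equation}\label{eq:lower}
W(v)\ge\frac{C(\theta)}{L+2b}\qquad\text{for every admissible }v.
\end{equation}
Conversely, let $v_*$ be the function $(t+\langle x',s\rangle-b)/(L-2b)$ truncated to $[0,1]$. It is admissible, and $|v_*-v_*\circ\iota_e|\le2|g_e\langle n_e,s\rangle|/(L-2b)$. Therefore
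\begin{equation}\label{eq:upper}
W(v_*)\le\frac{(L+2b)\,C(\theta)}{(L-2b)^2}.
\end{equation}

Partition $(0,L)\times\mathbb S$ into finitely many small cells of positive measure. Add the two cells $\{t\le0\}$ and $\{t\ge L\}$ as terminals. On functions that are constant on the cells, $LW$ is the energy of a finite labeled graph, whose effective conductance is the minimum over the admissible ones. The lower bound \eqref{eq:lower} applies. The cell averages of $v_*$ satisfy \eqref{eq:upper} up to an error that tends to zero with the size of the cells, uniformly in $\theta$. Take $L$ large and then the cells small, and add edges of tiny conductance to make the graph connected. This proves the first assertion.

For the second, repeat the proof of Lemma~\ref{lem:embed}. Replace the tents by two collars over disjoint neighborhoods of $\Gamma_\pm$, and replace $d_\Sigma$ by $1$.
\end{proof}

\subsection{Optimal coefficients for the surrogate model}

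Let $\theta^1,\dots,\theta^n$ be a design and let $\theta^0$ be a query point. To a model we attach the block matrices $K_i=(K_i(\theta^j,\theta^k))_{j,k=0}^n$ and the matrices $R_k=R(\theta^k)$. Let $\mathcal K$ be the convex cone of all $(K_1,\dots,K_p,R_0,\dots,R_n)$ that satisfy
\begin{equation}\label{eq:cone}
K_i\succeq0,\qquad \sum_{i=1}^p\theta^j_i\,(K_i)_{jk}=R_k\qquad(0\le j,k\le n).
\end{equation}
The next lemma is a real homogeneous form of the known interpolation criterion for pencils \cite{AM,KV}.

\begin{lemma}\label{lem:cone}
The cone $\mathcal K$ is exactly the set of tuples attached to models.
\end{lemma}

\begin{proof}
In a model, the $K_i$ are Gram matrices, and the equations in \eqref{eq:cone} express the weak form at $\theta^j$ tested with the solutions at $\theta^k$. Conversely, given a point of $\mathcal K$, let $V=\R^{m(n+1)}/\bigcap_i\ker K_i$, with the forms given by the $K_i$. Denote the coordinate vectors by $e_{j,l}$. By \eqref{eq:cone}, the functional $\A_{\theta^j}(e_{j,l},\cdot)$ does not depend on $j$. Take it as $\Ll_l$. Then $u^l_{\theta^j}=e_{j,l}$, and this model gives the required tuple.
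\end{proof}

In the rest of this subsection $m=1$. For several currents, the same coefficients can be used for each one. We consider surrogates of the form used in \cite{GCC}, with unrestricted real coefficients:
\[
\hat u=\sum_{j=1}^n\alpha_ju_{\theta^j},\qquad c=(1,-\alpha_1,\dots,-\alpha_n)^T,\qquad
\E(\alpha)^2=\max_{\mathcal K\cap\{R_0=1\}}\ \sum_i\theta^0_i\,c^TK_ic .
\]
Let $\E_*=\min_\alpha\E(\alpha)$ and $\Delta_i=\operatorname{diag}(\theta^0_i,\dots,\theta^n_i)$.

\begin{theorem}\label{thm:coeff}
\begin{enumerate}
\item[(a)] In every model, $\|u_{\theta^0}-\hat u\|_{\theta^0}\le\E(\alpha)\|u_{\theta^0}\|_{\theta^0}$.
\item[(b)] The number $\E(\alpha)^2$ is the infimum of all $\tau$ for which some real matrix $M$ of order $n+1$ satisfies
\begin{equation}\label{eq:sdp}
2M^T\one=(\tau,0,\dots,0)^T,\qquad
\begin{pmatrix}\Delta_iM+M^T\Delta_i&c\\ c^T&1/\theta^0_i\end{pmatrix}\succeq0\qquad(1\le i\le p).
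\end{equation}
Thus $\E_*^2$ is the value of a semidefinite program in $(\alpha,M,\tau)$ that involves only the parameter values.
\item[(c)] Let $d\ge3$. For conductors, with suprema taken over all backgrounds,
\[
\sup_w\frac{\|u_{\theta^0}-\hat u\|_{\theta^0}}{\|u_{\theta^0}\|_{\theta^0}}=\E(\alpha)\ \text{ for every }\alpha,\qquad
\sup_w\ \min_\alpha\frac{\|u_{\theta^0}-\hat u\|_{\theta^0}}{\|u_{\theta^0}\|_{\theta^0}}=\E_* .
\]
\end{enumerate}
\end{theorem}

The inner minimum in (c) is the error of the Galerkin method in the span of the snapshots. That method uses the background, while a minimizer of $\E$ does not.

\begin{proof}
The set $\mathcal K_1=\mathcal K\cap\{R_0=1\}$ is nonempty, closed and convex. The variational principle gives $R_j\le\max_i(\theta^0_i/\theta^j_i)R_0$, and the equations \eqref{eq:cone} with $j=k$ then bound the $K_i$. So $\mathcal K_1$ is compact. The function $\E$ is a seminorm of $c$, so it attains its minimum on the affine space $c_0=1$. Rescaling the forms normalizes any model with nonzero load to $R_0=1$. Its squared relative error is then $q(K,\alpha)=\sum_i\theta^0_ic^TK_ic$. This proves (a).

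For (b), the matrix inequality in \eqref{eq:sdp} says that $\Delta_iM+M^T\Delta_i\succeq\theta^0_icc^T$. Together with \eqref{eq:cone}, it gives
\[
q(K,\alpha)\le2\sum_i\tr(K_i\Delta_iM)=2\sum_{j,k}M_{jk}R_k=\tau .
\]
This is the semidefinite dual of the maximization that defines $\E(\alpha)^2$. There is no duality gap if the dual is strictly feasible \cite{VB}. To check this, take $M=te_0e_0^T+\sum_{k\ge1}(e_k-e_0)e_k^T$ and $\tau=2t$. The lower right $n\times n$ block of $\Delta_iM+M^T\Delta_i$ is diagonal and positive, and only the upper left entry depends on $t$. These matrices are therefore positive definite for large $t$, and a large multiple of $(M,\tau)$ is strictly feasible.

By Lemma~\ref{lem:cone} and Theorem~\ref{thm:main}, normalized conductors are dense in $\mathcal K_1$. This gives the first equality in (c). The function $h(K)=\min_\alpha q(K,\alpha)$ is finite and concave on $\mathcal K_1$. It is continuous on the relative interior, and its supremum there equals its supremum on $\mathcal K_1$. Hence its supremum over conductors is $\sup_{\mathcal K_1}h$. Since $q$ is linear in $K$ and convex in $\alpha$, the minimax theorem \cite{Sion} identifies this number with $\E_*^2$.
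\end{proof}

\subsection{Sharp error estimates from stored observations}

The preprocessing step in \cite{GCC} stores the observations rather than the snapshots. We now find the best prediction that any rule, linear or not, can make from the stored matrices $R_1,\dots,R_n$. Here $m$ is arbitrary and $n\ge1$. Since $R$ is homogeneous of degree $-1$, we assume that no two of $\theta^0,\dots,\theta^n$ are proportional. Let $\mathcal C$ and $\mathcal C'$ be the projections of $\mathcal K$ to $(R_0,\dots,R_n)$ and to $(R_1,\dots,R_n)$. They are convex cones of tuples of symmetric matrices.

\begin{theorem}\label{thm:data}
Let $d\ge3$.
\begin{enumerate}
\item[(a)] The cone $\mathcal C$ has nonempty interior and contains the data $(R_w(\theta^j))_{j=0}^n$ of every conductor. Every interior point of $\mathcal C$ is exactly the data of a conductor.
\item[(b)] Let $(R_1,\dots,R_n)$ be an interior point of $\mathcal C'$, as almost every point of $\mathcal C'$ is. Let $H$ be symmetric, and let $g_-$ and $g_+$ be the minimum and maximum of $\tr(HR_0)$ under \eqref{eq:cone}. Then $g_-$ and $g_+$ are the infimum and supremum of $\tr(HR_w(\theta^0))$ over the backgrounds with $R_w(\theta^j)=R_j$ for $1\le j\le n$. The optimal prediction is $(g_++g_-)/2$, and its worst-case error is $(g_+-g_-)/2$.
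\end{enumerate}
\end{theorem}

\begin{proof}
One-dimensional models give $R(\theta)=bb^T/\langle t,\theta\rangle$ for any $b\in\R^m$ and $t\in\R^p_+$. Suppose that $\sum_jb^TH_jb/\langle t,\theta^j\rangle=0$ for all $b$ and $t$, with $H_j$ symmetric. The terms have distinct polar hyperplanes in $t$, so every $H_j$ vanishes. Thus $\mathcal C$ lies in no hyperplane and has nonempty interior.

Let $z$ be an interior point. Choose $z_0,\dots,z_N\in\mathcal C$ that are the vertices of a simplex with $z$ in its interior, and let $\M^l$ be a model with data $z_l$. Split each $D_i$ into sets $D_{i0},\dots,D_{iN}$, each containing a ball. On the direct sum of the spaces of the $\M^l$, consider the model with $p(N+1)$ parameters $\theta_{il}$, forms $\B_{il}(x)=\B^l_i(x_l)$ and load $\sum_l\Ll^l(x_l)$. At $\theta_{il}=\theta_i/t_l$ its forward map is $\sum_lt_lR^l(\theta)$.

Let $Y$ be a closed ball of radius $\varepsilon$ about $z$ inside the open simplex, and let $t(y)$ be the barycentric coordinates of $y\in Y$. By Theorem~\ref{thm:main} for the finer partition, there is a background $w$ such that the backgrounds
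\[
w_y=w\sum_{i,l}t_l(y)^{-1}1_{D_{il}}
\]
have data $\Phi(y)$ with $|\Phi(y)-y|\le\varepsilon$ for all $y\in Y$. The map $\Phi$ is continuous. By Brouwer's theorem, $y\mapsto z+y-\Phi(y)$ has a fixed point in $Y$, at which $\Phi(y)=z$. This proves (a).

In (b) the feasible set is compact, as in the proof of Theorem~\ref{thm:coeff}. The interior of $\mathcal C'$ is the projection of the interior of $\mathcal C$ \cite[Theorem 6.6]{Rock}. Hence the fiber of $\mathcal C$ over the stored data contains an interior point of $\mathcal C$. By convexity such points are dense in the fiber, and by (a) each one comes from a conductor.
\end{proof}

\subsection{Consequences for the posterior distribution}

Let $\Theta\subset\R^p_+$ be compact, with prior $\pi$. Let the data $y$ equal $\mathcal G(\theta)$ plus independent $N(0,\sigma^2)$ errors, where $\mathcal G$ is a list of entries of $R$. For a measurable choice of coefficients $\alpha(\theta)$, Theorem~\ref{thm:coeff}(a) at the query point $\theta$ gives
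\[
\Big|R(\theta)_{kl}-\sum_j\alpha_j(\theta)R(\theta^j)_{kl}\Big|\le\E(\alpha(\theta))\sqrt{R(\theta)_{kk}R(\theta)_{ll}} .
\]
This passes to the posterior in the usual way \cite{Stuart}. Write $\hat{\mathcal G}$ for the surrogate and $\hat Z=\int e^{-|y-\hat{\mathcal G}|^2/2\sigma^2}d\pi$. Since $z\mapsto e^{-|z|^2/2\sigma^2}$ is $\sigma^{-1}$-Lipschitz, the two posteriors are within $(\sigma\hat Z)^{-1}\int|\mathcal G-\hat{\mathcal G}|\,d\pi$ in total variation.

In the other direction, the physics alone does not restrict the shape of the posterior. In particular, it does not restrict the number of modes, or ``phantoms'' in the language of \cite{GCC}.

\begin{corollary}
Let $d\ge3$ and $m=2$, and let $\Theta\subset\{\theta_1=1\}$ be compact. Observe the single voltage $\mathcal G=(R_w)_{12}$, and fix $y$ and $\sigma$. For every continuous $g>0$ on $\Theta$, the probability measure proportional to $g\,d\pi$ is a limit in total variation of posteriors for suitable backgrounds.
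\end{corollary}

\begin{proof}
Diagonal models give $R_{12}=\sum_l\beta_l/\langle t_l,\theta\rangle$ with arbitrary real $\beta_l$. The uniform closure of these sums contains the derivatives in $t$ at $t=\one$, which are multiples of $\theta^{\kappa}/\langle\one,\theta\rangle^{|\kappa|+1}$ for all multi-indices $\kappa$. The coordinates of $\theta/\langle\one,\theta\rangle$ separate the points of $\Theta$, so this closure is $C(\Theta)$ by the Stone--Weierstrass theorem. By Theorem~\ref{thm:main}, $(R_w)_{12}$ can therefore approximate $y+\sigma\sqrt{2\log(\max g/g)}$ uniformly. The likelihood of this function is proportional to $g$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Inferring the conductivity value}

The first model in \cite{GCC} has $p=2$ and $\theta=(1,s)$, where $s=1+\rho$ is the conductivity of an inclusion. Let $s,s_1,\dots,s_n$ be distinct. Two forms can be diagonalized together, so
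\[
\E(\alpha)=\max_{z\in[0,\infty]}|r(z)|,\qquad r(z)=1-\sum_j\alpha_j\frac{z+s}{z+s_j}.
\]
Here $r$ ranges over the functions $P(z)/\prod_j(z+s_j)$ with $\deg P\le n$ and $r(-s)=1$. This is a classical problem of Chebyshev and Markov \cite{Achieser}. Put
\[
T(z)=\tfrac12\big(\Pi+\Pi^{-1}\big),\qquad \Pi=\prod_j\frac{\zeta-\sqrt{s_j}}{\zeta+\sqrt{s_j}},\qquad \zeta^2=-z .
\]
Then $T$ is a rational function of $z$ with the same denominator. It is bounded by one on $[0,\infty]$, and takes the values $\pm1$ alternately at $n+1$ points there. If some $r$ had a smaller maximum than $T/T(-s)$, their difference would have $n$ positive zeros and a zero at $-s$, which is impossible. Hence
\begin{equation}\label{eq:blaschke}
\E_*=\frac{2\beta}{1+\beta^2},\qquad \beta=\prod_{j=1}^n\left|\frac{\sqrt s-\sqrt{s_j}}{\sqrt s+\sqrt{s_j}}\right| ,
\end{equation}
and the optimal coefficients are read from the partial fractions of $T/T(-s)$. Take the coarsest design in \cite{GCC}, $\rho_j\in\{0,2.5,5,7.5,10\}$, and the true value $\rho=3.2$ used there. Then $\E_*<1.2\cdot10^{-4}$, and this error bound holds in every dimension and background.

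\subsection{Inferring the conductivity support}

The second model in \cite{GCC} has a concentric inclusion of known conductivity $1+\rho$, $\rho>0$, and unknown radius. The design radii and a different query radius cut the domain into shells, so Theorem~\ref{thm:coeff} applies with these shells as the regions. On the two shells adjacent to the query radius, every design vector is proportional to $(1,1)$, while the query vector is $(1+\rho,1)$. Models supported on these two shells give $\E_*\ge\rho/(2+\rho)$, by \eqref{eq:blaschke} with $n=1$. A single snapshot attains this bound, since the ratio of two nested conductivities takes only two values. Thus
\[
\E_*=\frac{\rho}{2+\rho}
\]
however fine the design is. For $d\ge3$, no combination of snapshots converges uniformly over all backgrounds. Information that depends on the background, such as the norms $\|\nabla u\|_{L^4}$ used in \cite{GCC}, is necessary for a small error bound.

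\subsection{Counterexamples to stronger statements}

\begin{proposition}\label{prop:limits}
\begin{enumerate}
\item[(a)] Theorem~\ref{thm:main} fails in the unit disk for a suitable pair of currents.
\item[(b)] Fix $\Omega$, one current $f$ and $\kappa\ge1$. There are $p$ and a model whose forward map is not a locally uniform limit of maps $R_w$ with $\sup w/\inf w\le\kappa$, even if the partition is allowed to vary.
\item[(c)] For $p=5$ there is a finite-dimensional model with $m=1$ and $\Ll\ne0$ whose forward map is not the effective resistance of any two-terminal network.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) This is an instance of the known planar sign conditions \cite{IM}. Let $f_k$ be the tangential derivative of $g_k$, where $g_1,g_2\ge0$ are smooth, nonzero and have disjoint supports. The stream function $v_k$ of $u^k_\theta$ minimizes $\int\lambda_\theta^{-1}|\nabla v|^2$ among the functions with trace $g_k$, and $R_{12}=\int\lambda_\theta^{-1}\nabla v_1\cdot\nabla v_2$. The function $|v_1-v_2|$ has the same trace as the minimizer $v_1+v_2$. Hence $R_{12}\le0$ for every background, whereas models can have $R_{12}>0$.

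(b) Let $p=4^k$ with $k\ge1$, and let $U$ be the $k$th tensor power of the $4\times4$ matrix $\frac12\one\one^T-I$. Then $U$ is symmetric and orthogonal, its entries are $\pm p^{-1/2}$, $U\one=\one$ and $|\tr U|=\sqrt p$. Put
\[
\mathcal Q(R)=R(\one)^{-1}\sum_{i,j}U_{ij}\,\partial_i\partial_jR(\one).
\]
In any model, $\partial_i\partial_jR(\one)=2\B_i(u,z_j)$, where $u=u_\one$ and $\A_\one(z_j,\cdot)=\B_j(u,\cdot)$. Take $V=\ker(U-I)$, $\B_i(x)=x_i^2$ and $\Ll(x)=p^{-1/2}\sum_ix_i$. Then $R(\one)=1$ and the Hessian is $(I+U)/p$, so $\mathcal Q(R)=1+\tr U/p\ge1/2$.

For a conductor, rescale so that $1\le w\le\kappa$. Meyers' estimate for the Neumann problem \cite{Meyers,Groger} provides $q>2$ and $C$, depending only on $\Omega$ and $\kappa$, with the following property. If $\int w\nabla z\cdot\nabla v=\int F\cdot\nabla v$ for all $v\in H^1(\Omega)$, then $\|\nabla z\|_q\le C\|F\|_q$. Taking $q$ close to two, we also have $\|\nabla u\|_q\le C$ and $R_w(\one)\ge1/C$, where $C$ now depends on $f$ as well. The function $\sum_jU_{ij}z_j$ corresponds to a field with $|F|\le\kappa p^{-1/2}|\nabla u|$. By H\"older's inequality,
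\[
|\mathcal Q(R_w)|\le Cp^{-1/2}\sum_i\|\nabla u\|_{L^{q'}(D_i)}\le Cp^{1/q-1/2},
\]
which is less than $1/4$ for large $p$. Finally, every forward map extends holomorphically to $|\theta-\one|_\infty<1/2$ with modulus at most $2R(\one)$. By Vitali's theorem, $\mathcal Q$ is continuous under locally uniform convergence.

(c) Let $n_1,\dots,n_5\in\R^2$ be the consecutive vertices of a regular pentagon on the unit circle, and let
\[
C(\theta)=1/R(\theta)=\min_{x\in\R^2}\sum_i\theta_i\big(1-\langle n_i,x\rangle\big)^2 .
\]
If $x(\theta)$ is the minimizer, then $\partial_iC=(1-\langle n_i,x(\theta)\rangle)^2$. We have $x(\one)=0$. As $\theta_{i-1}=\theta_{i+1}\to\infty$, the minimizer tends to $n_i/\cos(2\pi/5)$. So $1-\langle n_i,x(\theta)\rangle$ changes sign, and each $\partial_iC$ vanishes somewhere in $\R^5_+$.

In a two-terminal network, put the potentials $0$ and $1$ on the terminals. Let $e$ be the first edge of a simple path from the first terminal to the second. By the strong maximum principle, the voltage across $e$ is positive for every $\theta$. The derivative of the effective conductance in $\theta_{i(e)}$ is at least $c_e$ times the square of this voltage, so it never vanishes.
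\end{proof}

\section{Discussion}\label{sec:discussion}

For $d\ge3$ and backgrounds of unrestricted contrast, the relations \eqref{eq:cone} are, up to closure, everything that the conductivity equation implies about the Gram matrices and observations of finitely many snapshots. A surrogate with a better guarantee than those of Theorems~\ref{thm:coeff} and~\ref{thm:data} must restrict the medium or use more information about it. The upper bounds use only Definition~\ref{def:model}, so they also cover symmetric vector-valued problems such as linear elasticity, one of the extensions proposed in \cite{GCC}. The program \eqref{eq:sdp} has $p$ matrix inequalities of order $n+2$. It can be applied to a few nearest design points, and each feasible point certifies an error bound.

Several cases remain open. We have not estimated the contrast needed for a given accuracy, and Proposition~\ref{prop:limits}(b) shows that the class is strictly smaller at bounded contrast when $p$ is large. We do not know whether universality holds in the plane for a single current. Finally, our observations are $L^2$ boundary functionals or the voltage between two ideal electrodes. Point evaluations, and three or more ideal electrodes, are not treated. In the latter case the maximum principle does impose sign conditions.

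\end{document}
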